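\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{hyperref}

\def\veps{\varepsilon}
\def\R{\mathbf R}
\def\bbE{\mathbb E}
\def\bbP{\mathbb P}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\cR{\mathcal R}
\def\rP{\mathrm P}
\def\Zad{\mathrm Z_{\mathrm{ad}}}
\def\bt{\mathbf t}
\DeclareMathOperator{\CVaR}{CVaR}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title[Sharp rates for risk-averse Rockafellian relaxation]{Sharp recovery rates for risk-averse Rockafellian relaxation with finite- and infinite-dimensional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

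\begin{document}

\begin{abstract}
The worst-case accuracy with which a CVaR-optimal control can be recovered from a corrupted distribution is determined up to constant factors. The problems considered are Tikhonov-regularized, convex in the control, and smooth in the noise near its support. The true law has bounded support and is dominated by a Gaussian. If the scenarios are corrupted by $\veps$ in $L^p$ and the density by $\veps$ in the conjugate norm, the optimal error is an explicit function of $\veps$, the Karhunen--Lo\`eve spectrum, and the sensitivity of the loss to each mode. Rockafellian relaxation attains this error for a penalty parameter that is identified up to a constant, with no nondegeneracy condition at the Value-at-Risk. The rate is $\veps^{p/(p+1)}$ for finite-dimensional noise, but only $\veps^{1/2}$ for infinite-dimensional noise with nondecaying sensitivities. In the latter case, the expectation is the only law-invariant coherent risk measure that admits a better rate. The lower bounds are realized by elliptic tracking problems with a scalar control.
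\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When a system governed by a partial differential equation (PDE) has random inputs, it is often the poor outcomes, and not the average one, that should determine the control. A standard model \cite{RU,KS} is
\begin{equation}\label{eq:problem}
\min_{z\in\Zad}\ \varphi(z):=\frac\alpha2\|z\|^2+\CVaR_\beta\big(J(\xi,z)\big),
\end{equation}
where $\CVaR_\beta$ is the Conditional Value-at-Risk and the loss $J(\xi,z)$ is a quantity of interest evaluated at the solution of the PDE.

The law of $\xi$ that is available for computation may be corrupted. Rockafellian relaxation responds optimistically: it minimizes over the control and over a penalized correction of the data. The approach was developed for finite-dimensional programs in \cite{RCE} and for risk-neutral PDE-constrained problems in \cite{ACDR}. Antil, Bustos, Carney and Venegas \cite{ABCV} extended it to \eqref{eq:problem}, allowing simultaneous corruption of density and support and dispensing with the finite-dimensional noise assumption. They prove $\Gamma$-convergence when the penalty parameter $\theta$ diverges slowly enough \cite[Theorem 4.3]{ABCV}. This leaves open how fast the controls converge, which $\theta$ is best, and whether infinite-dimensional noise has a cost.

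Rates for Rockafellians are known for finite probability spaces \cite{RCE}, in terms of distances between epigraphs \cite{DR}, and for chance constraints \cite{TR}; the last work lists a general quantitative analysis as open. The \emph{value} of CVaR for a Lipschitz loss is Lipschitz in the Wasserstein distance \cite{EPS,MMAR}. Together with quadratic growth, estimates of this kind give the classical rate $\veps^{1/2}$ for minimizers \cite{RS,CS}. Minimax theory under Wasserstein contamination has been developed for expected losses and for statistical estimation \cite{NGS,CD}. We are not aware of sharp rates for the control in \eqref{eq:problem}.

Our first objective is an error estimate for the relaxation of \cite{ABCV}. Let the true law have bounded support and be dominated by a Gaussian whose $k$-th mode has standard deviation $\sigma_k$. Near that support, let the loss be convex in $z$ and smooth in $\xi$, with sensitivity $b_k$ to the $k$-th mode (Assumptions \ref{as:law} and \ref{as:loss}). For corruptions of size $\veps$, with the scenarios measured in $L^p$, $1<p<\infty$, a suitable $\theta$ gives an error of order at most $\sqrt{\cE(\veps)}$, where
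\begin{equation}\label{eq:E}
\cE(\veps):=\sup_k\ b_k\,\veps\,\min\Big\{1,\frac{\veps}{\sigma_k}\Big\}^{\frac{p-1}{p+1}} .
\end{equation}
The constant does not depend on the dimension. Refined analyses of CVaR commonly impose a margin condition, which limits the probability that the loss is close to its Value-at-Risk; see the expansions in \cite{MMAR}. We impose none. This matters because minimizing CVaR can flatten the loss: for the uncorrupted optimal control with $\beta=0.9$ in \cite[Table 4]{ABCV}, ninety percent of the outcomes lie between $0.4050$ and $0.4079$, while the largest is $0.5798$.

Our second objective is to show that this estimate cannot be improved within the same class. No method has a worst-case error of smaller order than $\sqrt{\cE(\veps)}$, and a single smooth loss exhibits this at all scales, up to a factor $\veps^{o(1)}$. Hence the finite-dimensional rate $\veps^{p/(p+1)}$ survives in infinite dimensions exactly when
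\[
\sup_k\ b_k\,\sigma_k^{-\frac{p-1}{p+1}}<\infty .
\]
For given sensitivities, rapid decay of the spectrum thus makes recovery harder, although it is the usual justification for truncating the noise. The effect is due to risk aversion, since the risk-neutral control can be recovered with error $O(\veps)$ in every dimension.

Several ideas are borrowed. The exponent $p/(p+1)$ arises, under a margin condition, from the comparison inequalities for plug-in classifiers in \cite{AT}. Bounding the probability that a function of a Gaussian is small relative to its gradient is a device used for polynomials by Kane \cite{Kane}, and the proof of our weighted version is modeled on the Tanaka estimate for local times. The lower bounds use indistinguishable pairs of laws, as in \cite{DL}. That minimizers are controlled by the Lipschitz constant of the difference of two objectives is a standard principle \cite{Shapiro}.

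Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:clean} studies the uncorrupted problem. The error estimate is proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:cases} treats particular spectra and other risk measures, and Section \ref{sec:concl} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

Fix $p\in(1,\infty)$, $\alpha>0$, $\beta\in(0,1)$, $L\ge25$ and $M\ge4$. Put $q=p/(p-1)$, $\kappa=1/(1-\beta)$ and $f_0(z)=\frac\alpha2\|z\|^2$. The set $\Zad$ is a nonempty closed convex subset of a Hilbert space.

The sample space $\Xi$ is a Hilbert space with a finite or countable orthonormal basis $(e_k)$, coordinates $\xi_k$, and identity map $I$. We fix numbers
\[
\sigma_k>0\ \text{ with }\ \sum_k\sigma_k^2\le1,\qquad 0<b_k\le b_1=1,
\]
and define the operator $B$ by $Be_k=b_ke_k$. For $\bar\xi\in\Xi$, let $\cN_{\bar\xi}$ be the law of $\bar\xi+\sum_k\sigma_kY_ke_k$, where the $Y_k$ are independent standard normal variables.

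\begin{assump}[Properties of the true law]\label{as:law}
The true law is $\bbP=\rho\mu$, where $0\le\rho\le L$ and $\mu$ is a Borel probability measure on $\{\|\xi\|\le M\}$ such that $\mu\le L\,\cN_{\bar\xi}$ for some $\bar\xi\in\Xi$.
\end{assump}

\begin{assump}[Properties of the loss]\label{as:loss}
The loss $J:\Xi\times\Zad\to[0,\infty)$ is Borel in $\xi$, and there is a function $j:\Xi\times\Zad\to[0,L]$ such that:
\begin{enumerate}
\item $j$ is Fr\'echet differentiable in its first argument, with gradient $\nabla j$, and both $j$ and $\nabla j$ are $L$-Lipschitz for the distance $\|x-x'\|+\|z-z'\|$;
\item if $\|\xi\|\le M+1$, then $J(\xi,\cdot)=j(B\xi,\cdot)$, and this function is convex.
\end{enumerate}
\end{assump}

We call a problem \emph{admissible} if both assumptions hold. No growth condition is imposed, so outliers may have arbitrarily large and arbitrarily steep losses. Considering $\|h\|\le1$ and $\|h\|>1$ separately gives the one-sided bound
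\begin{equation}\label{eq:onesided}
J(\xi,z)-J(\xi+h,z)\le L\|h\|\qquad\text{for all }\|\xi\|\le M,\ h\in\Xi,\ z\in\Zad .
\end{equation}

Lebesgue norms are taken with respect to $\mu$, and $\bbE$ is the expectation under $\bbP$ unless stated otherwise. Let $\rP$ be the set of bounded probability densities with respect to $\mu$. For $\rho'\in\rP$,
\[
\cR_{\rho'}(X):=\inf_{\gamma\in\R}\Big\{\gamma+\kappa\int(X-\gamma)_+\,\rho'\,d\mu\Big\}
\]
is the $\CVaR_\beta$ of $X$ under $\rho'\mu$. The infimum is attained at every $\beta$-quantile \cite{RU}. We use the penalty $\cH(t,\bt):=\|t\|_q^p+\|\bt\|_p^p$.

\begin{definition}[Corruptions and the Rockafellian]
An \emph{$\veps$-corruption} is a pair $(\tilde\rho,\eta)\in\rP\times L^p(\mu;\Xi)$ with $\cH(\tilde\rho-\rho,\eta-I)\le\veps^p$. Its Rockafellian with parameter $\theta>0$ is
\begin{equation}\label{eq:Phi}
\Phi(z,\gamma;t,\bt):=f_0(z)+\gamma+\kappa\int\big(J(\eta+\bt,z)-\gamma\big)_+(\tilde\rho+t)\,d\mu+\theta\,\cH(t,\bt),
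\end{equation}
defined on $\Zad\times\R\times(\rP-\tilde\rho)\times L^p(\mu;\Xi)$. A \emph{$\tau$-minimizer} is a point at which $\Phi\le\inf\Phi+\tau$.
\end{definition}

This is the functional of \cite[Section 4]{ABCV}, whose $q'$ is our $p$, with two differences. We do not confine $(t,\bt)$ to the subspaces that are used there to obtain exact minimizers, because $\tau$-minimizers exist for every $\tau>0$. We also postpone the smoothing of $(\cdot)_+$ to Remark \ref{rem:smoothing}.

The rates are expressed through the functions
\[
m_k(\ell):=\min\{1,\ell/\sigma_k\},\qquad W_k(\ell):=b_k\,\ell\,m_k(\ell)\qquad(\ell>0).
\]
Up to constants, $m_k(\ell)$ is the Gaussian mass of a central slab of width $\ell$ orthogonal to $e_k$, and $b_k\ell$ bounds the change of the loss across it. We have
\begin{equation}\label{eq:scaling}
c^2\,W_k(\ell)\le W_k(c\ell)\le c\,W_k(\ell)\qquad(0<c\le1).
\end{equation}
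Define
\[
\ell_k=\ell_k(\theta):=(b_k/\theta)^{\frac1{p-1}},\qquad \omega(\theta):=\sup_kW_k(\ell_k),\qquad
\bar\ell_k=\bar\ell_k(\veps):=\max\big\{\veps,(\sigma_k\veps^p)^{\frac1{p+1}}\big\}.
\]
Checking the cases $\veps\ge\sigma_k$ and $\veps<\sigma_k$ shows that
\begin{equation}\label{eq:barl}
m_k(\bar\ell_k)\,\bar\ell_k^{\,p}=\veps^p\qquad\text{and}\qquad\cE(\veps)=\sup_kW_k(\bar\ell_k).
\end{equation}

\begin{lemma}\label{lem:theta}
Let $0<\veps\le1$ and $\theta_\veps:=\cE(\veps)/\veps^p$. Then $\veps^{2p/(p+1)}\le\cE(\veps)\le\veps$ and $\omega(\theta_\veps)=\cE(\veps)$. In particular, $\theta_\veps\to\infty$ and $\theta_\veps\veps^p\to0$ as $\veps\downarrow0$.
\end{lemma}
\begin{proof}
The bounds follow from \eqref{eq:E}, the lower one by taking $k=1$. By \eqref{eq:barl}, $W_k(\bar\ell_k)=b_k\bar\ell_k^{\,1-p}\veps^p$. Hence $\ell_k(\theta_\veps)=c_k\bar\ell_k$ with $c_k^{p-1}=W_k(\bar\ell_k)/\cE(\veps)$, and $\sup_kc_k=1$. The identity now follows from \eqref{eq:scaling}.
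\end{proof}

Throughout, $C$ denotes constants that depend only on $p,\alpha,\beta$ and $L$.

\section{The uncorrupted problem}\label{sec:clean}

\subsection{The risk multiplier and changes of density}

\begin{prop}\label{prop:multiplier}
An admissible problem \eqref{eq:problem} has a unique minimizer $z^\star$. Let $\gamma^\star$ be a $\beta$-quantile of $J(\cdot,z^\star)$ and put $a:=J(\cdot,z^\star)-\gamma^\star$. There is a measurable $\vartheta:\Xi\to[0,1]$ with $\kappa\bbE\vartheta=1$ such that, for all $z\in\Zad$,
\begin{equation}\label{eq:growth}
f_0(z)-f_0(z^\star)+\kappa\,\bbE\big[\vartheta\,(J(\cdot,z)-J(\cdot,z^\star))\big]\ge\tfrac\alpha2\|z-z^\star\|^2,
\end{equation}
and, $\bbP$-almost surely, for all $\Delta\in\R$,
\begin{equation}\label{eq:kink}
(a+\Delta)_+\le\vartheta\,(a+\Delta)+(|\Delta|-|a|)_+ .
\end{equation}
\end{prop}
\begin{proof}
The function $\varphi$ is continuous and strongly convex, which gives $z^\star$. The dual representation of CVaR reads $\cR_\rho(X)=\max_{\vartheta\in\Theta}\kappa\bbE[\vartheta X]$, where $\Theta=\{0\le\vartheta\le1:\kappa\bbE\vartheta=1\}$ is convex and weakly compact in $L^2(\bbP)$. The function $f_0(z)+\kappa\bbE[\vartheta J(\cdot,z)]$ is continuous and convex in $z$, and weakly continuous and affine in $\vartheta$. By Sion's minimax theorem \cite{Sion} it has a saddle point $(z^\star,\vartheta)$, and strong convexity yields \eqref{eq:growth}.

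Moreover, $\gamma^\star+\kappa\bbE a_+=\gamma^\star+\kappa\bbE[\vartheta a]$. Thus, almost surely, $\vartheta=1$ where $a>0$ and $\vartheta=0$ where $a<0$. This gives \eqref{eq:kink} when $a\ne0$. When $a=0$, it follows from $0\le\vartheta\le1$.
\end{proof}

The next lemma shows that a change of density affects increments of CVaR only linearly.

\begin{lemma}\label{lem:density}
For $\rho,\rho'\in\rP$ and bounded measurable $X,X'$,
\[
\big|\cR_{\rho'}(X)-\cR_{\rho'}(X')-\cR_\rho(X)+\cR_\rho(X')\big|\le\kappa\,\|\rho'-\rho\|_1\,\|X-X'\|_\infty .
\]
\end{lemma}
\begin{proof}
By uniform approximation, we may assume that $X$ and $X'$ are constant on the cells of a finite partition. Let $P_i$ and $P_i'$ be the probabilities of the cells, and let $X_u=X'+u(X-X')$. The interval $[0,1]$ splits into finitely many subintervals, on each of which one numbering of the cells sorts $X_u$ decreasingly. On such a subinterval, $\cR_\rho(X_u)=\kappa\sum_iw_iX_u(i)$. Here $\sum_iw_i=1-\beta$ and, for some index $i_0$,
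\[
w_i=P_i\ \ (i<i_0),\qquad 0\le w_{i_0}\le P_{i_0},\qquad w_i=0\ \ (i>i_0).
\]
Define $w'$ and $i_0'$ likewise. By symmetry, assume that $i_0<i_0'$, or that $i_0=i_0'$ and $w_{i_0}\le w'_{i_0}$. Then $(w_i-w_i')_+\le(P_i-P_i')_+$ for every $i$. Since $w-w'$ and $P-P'$ both sum to zero, $\sum_i|w_i-w_i'|\le\sum_i|P_i-P_i'|\le\|\rho'-\rho\|_1$. This bounds the derivative of $u\mapsto\cR_{\rho'}(X_u)-\cR_\rho(X_u)$, and it remains to integrate over $[0,1]$.
\end{proof}

\subsection{A substitute for the margin condition}

By \eqref{eq:kink}, the kink of CVaR is felt only in scenarios where the change of the loss exceeds its distance to the quantile. The loss may be close to the quantile with high probability, but then its gradient must be small on most of that event. The following inequality quantifies this independently of the dimension.

\begin{lemma}\label{lem:tube}
Let $X=\bar x+\sum_k\varsigma_kY_ke_k$, where $\bar x\in\Xi$, $\varsigma_k>0$ and $\sum_k\varsigma_k^2\le1$. Let $f:\Xi\to\R$ be Fr\'echet differentiable, with $f$ and $\nabla f$ both $L$-Lipschitz, and put $N:=\big(\sum_k\varsigma_k(\partial_kf)^2\big)^{1/2}$. Then, with the expectation taken over $X$,
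\[
\bbE\big(\lambda N(X)-|f(X)|\big)_+\le7L\lambda^2\qquad\text{for all }\lambda>0.
\]
\end{lemma}
\begin{proof}
Composing $f$ with the projection onto the first $n$ coordinates preserves the hypotheses, and so does mollification in finite dimensions. In both approximations $f$ and $N$ converge pointwise. By Fatou's lemma, we may therefore assume that $\Xi=\R^n$ and that $f$ is smooth with bounded derivatives of every positive order.

Let $H=\nabla^2f$ and $U=(\varsigma_k\partial_kf)_k$. Then $U\cdot\nabla f=N^2$, $|U|\le N$ and $\nabla(N^2)=2HU$. For smooth $\psi$ that is bounded together with its gradient, Gaussian integration by parts gives
\[
\bbE[U\cdot\nabla\psi]=\bbE[\psi\,Q],\qquad Q:=\sum_k\big(Y_k\,\partial_kf-\varsigma_kH_{kk}\big).
\]
The variable $Q$ is the Gaussian divergence of the field $Y\mapsto\nabla f(X)$. The standard identity for its second moment \cite[Section 1.3]{Nualart} yields
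\[
\bbE Q^2=\bbE|\nabla f|^2+\bbE\sum_{k,l}\varsigma_k\varsigma_lH_{kl}^2\le L^2+\bbE\sum_k\varsigma_k^2\sum_lH_{kl}^2\le2L^2 .
\]
For $\upsilon>0$, take $\psi=f/K$ with $K=(f^2+\lambda^2N^2+\upsilon)^{1/2}$. Then $|\psi|\le1$ and
\[
U\cdot\nabla\psi=\frac{(\lambda^2N^2+\upsilon)N^2-\lambda^2f\,\langle HU,U\rangle}{K^3}\ge\frac{\lambda^2N^4}{K^3}-L .
\]
Hence $\bbE[\lambda^2N^4/K^3]\le(1+\sqrt2)L$. On the event $\{|f|<\lambda N\}$ we have $\lim_{\upsilon\downarrow0}K\le\sqrt2\,\lambda N$, so
\[
\bbE\big[N\,\mathbf 1_{\{|f|<\lambda N\}}\big]\le2^{3/2}(1+\sqrt2)\,L\lambda\le7L\lambda .
\]
Multiplying by $\lambda$ completes the proof.
\end{proof}

\section{Error analysis for corrupted Rockafellians}\label{sec:upper}

In the following estimate, $\theta\veps^p$ is the price of repairing the data and $\omega(\theta)$ is the bias caused by optimism.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:law} and \ref{as:loss} hold. Let $\veps,\tau\in[0,1]$ and $\theta\ge2^{p-1}\kappa L^2$. For every $\veps$-corruption, every $\tau$-minimizer $(\hat z,\hat\gamma;\hat t,\hat\bt)$ of \eqref{eq:Phi} satisfies
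\[
\|\hat z-z^\star\|^2\le C\big(\theta\veps^p+\omega(\theta)+\tau\big).
\]
In particular, if $\veps>0$ is small, $\theta=\theta_\veps$ and $\tau\le\cE(\veps)$, then $\|\hat z-z^\star\|\le C\sqrt{\cE(\veps)}$.
\end{theorem}

\begin{proof}
The last assertion follows from the first and Lemma \ref{lem:theta}. Write
\[
r=\|\hat z-z^\star\|,\qquad\Lambda=\theta\veps^p+\omega(\theta)+\tau,\qquad\hat\rho=\tilde\rho+\hat t,\qquad\hat h=\eta+\hat\bt-I .
\]
Since $\ell_1=\theta^{-1/(p-1)}\le1$ and $\sigma_1\le1$, we have $\ell_1^2\le\omega(\theta)$. If $\veps>\ell_1$, then $\veps\le\theta\veps^p$. Thus $\ell_1$, $\veps$ and $\tau$ are all at most $\sqrt\Lambda$.

\smallskip
\emph{Step 1: the correction is small.} Let $\hat n=\cH(\hat t,\hat\bt)^{1/p}$, so that $\|\hat\rho-\rho\|_q$ and $\|\hat h\|_p$ are at most $\hat n+\veps$. By \eqref{eq:onesided}, the bounded variable $X=\min\{J(I+\hat h,\hat z),L\}$ is at least $J(\cdot,\hat z)-L\|\hat h\|$. Lemma \ref{lem:density} with $X'=0$ and the bound $\rho\le L$ give
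\[
\cR_{\hat\rho}\big(J(I+\hat h,\hat z)\big)\ge\cR_{\hat\rho}(X)\ge\cR_\rho\big(J(\cdot,\hat z)\big)-C(\hat n+\veps).
\]
Comparing with the point $(z^\star,\gamma^\star;\rho-\tilde\rho,I-\eta)$, we find
\[
\varphi(\hat z)-C(\hat n+\veps)+\theta\hat n^p\le\varphi(z^\star)+\theta\veps^p+\tau .
\]
Hence $\hat n^p\le\veps^p+\ell_1^{p-1}(C\hat n+C\veps+\tau)$, and Young's inequality gives $\hat n\le C(\veps+\ell_1+\tau)$. Therefore
\begin{equation}\label{eq:small}
\|\hat\rho-\rho\|_q+\|\hat h\|_p\le C\sqrt\Lambda .
\end{equation}

\smallskip
\emph{Step 2: removal of the remaining outliers.} Put $c_1=2^{p-1}\kappa L$ and
\[
d:=J(\cdot,\hat z)-J(I+\hat h,\hat z),\qquad\Omega:=\{\theta\|\hat h\|^p\ge c_1d\}.
\]
We restore the true scenario on $\Omega$. That is, we let $h=0$ on $\Omega$ and $h=\hat h$ elsewhere, and we set $\bt=I+h-\eta$. On $\Omega$, the bounds $\hat\rho\le L+|\hat\rho-\rho|$ and \eqref{eq:onesided} give
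\begin{align*}
\kappa\,\hat\rho\,d_+&\le2^{1-p}\theta\|\hat h\|^p+\kappa L\,|\hat\rho-\rho|\,\|\hat h\|\\
&\le\theta\|\hat\bt\|^p+\theta\|\eta-I\|^p+\kappa L\,|\hat\rho-\rho|\,\|\hat h\| .
\end{align*}
Replacing $\hat\bt$ by $\bt$ therefore increases $\Phi$ by at most $2\theta\veps^p+\kappa L\|\hat\rho-\rho\|_q\|\hat h\|_p$, which is at most $C\Lambda$ by \eqref{eq:small}. So $\Phi(\hat z,\hat\gamma;\hat t,\bt)\le\Phi(z^\star,\gamma;\hat t,\bt)+C\Lambda$ for all $\gamma$. The penalties cancel, and with $J_h(z):=J(I+h,z)$ we obtain
\begin{equation}\label{eq:compare}
f_0(\hat z)+\cR_{\hat\rho}(J_h(\hat z))\le f_0(z^\star)+\cR_{\hat\rho}(J_h(z^\star))+C\Lambda .
\end{equation}
By construction,
\begin{equation}\label{eq:pointwise}
\theta\|h\|^p\le c_1\big(J(\cdot,\hat z)-J_h(\hat z)\big).
\end{equation}
Together with \eqref{eq:onesided}, this implies $\|h\|\le(c_1L)^{1/(p-1)}\ell_1\le1$ almost everywhere. All scenarios now lie in the ball where $J$ is smooth.

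\smallskip
\emph{Step 3: reduction to the kink.} Since $|J_h(\hat z)-J_h(z^\star)|\le Lr$, Lemma \ref{lem:density} and \eqref{eq:small} allow us to replace $\hat\rho$ by $\rho$ in \eqref{eq:compare} at a cost of $Cr\sqrt\Lambda$. Let $\Delta:=J_h(z^\star)-J(\cdot,z^\star)$, and take $a$ and $\vartheta$ from Proposition \ref{prop:multiplier}. The dual representation and \eqref{eq:kink} give
\begin{align*}
\cR_\rho(J_h(\hat z))&\ge\kappa\bbE[\vartheta J_h(\hat z)],\\
\cR_\rho(J_h(z^\star))&\le\gamma^\star+\kappa\bbE(a+\Delta)_+\le\kappa\bbE[\vartheta J_h(z^\star)]+\kappa\bbE(|\Delta|-|a|)_+ .
\end{align*}
Because $\nabla j$ is Lipschitz in $z$, the increments $J_h(\hat z)-J_h(z^\star)$ and $J(\cdot,\hat z)-J(\cdot,z^\star)$ differ by at most $Lr\|h\|\le Cr\sqrt\Lambda$. Inserting these bounds and using \eqref{eq:growth}, we arrive at
\begin{equation}\label{eq:reduced}
\tfrac\alpha2r^2\le\kappa\,\bbE(|\Delta|-|a|)_++C\Lambda',\qquad\Lambda':=\Lambda+r\sqrt\Lambda .
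\end{equation}

\smallskip
\emph{Step 4: estimate of the kink term.} Let $G=\nabla j(B\xi,z^\star)$. Taylor's formula and \eqref{eq:pointwise} give
\[
|\Delta|\le\|BG\|\,\|h\|+C\Lambda',\qquad\theta\|h\|^p\le c_1\|BG\|\,\|h\|+C\Lambda' .
\]
If $\theta\|h\|^{p-1}\ge2c_1\|BG\|$, the second inequality yields $\|BG\|\,\|h\|\le C\Lambda'$. Otherwise $\|BG\|\,\|h\|\le C\ell_1\|BG\|^q$. In both cases,
\begin{equation}\label{eq:Delta}
|\Delta|\le C\ell_1\|BG\|^q+C\Lambda' .
\end{equation}
H\"older's inequality gives $\|BG\|^q\le\|G\|^{q-1}\|B^qG\|$, and $\ell_1b_k^q=b_k\ell_k$. Write $\omega=\omega(\theta)$. Distinguishing $\ell_k\ge\sigma_k$ from $\ell_k<\sigma_k$ in the inequality $W_k(\ell_k)\le\omega$ shows that $(b_k\ell_k)^2\le\omega^2+\omega\,b_k\sigma_k$. As $\|G\|\le L$, it follows that
\[
\ell_1\|BG\|^q\le C\omega+C\sqrt\omega\,N,\qquad N:=\Big(\sum_kb_k\sigma_kG_k^2\Big)^{1/2}.
\]
Now apply Lemma \ref{lem:tube} with $f=j(\cdot,z^\star)-\gamma^\star$, $\varsigma_k=b_k\sigma_k$, $\bar x=B\bar\xi$ and $\lambda=C\sqrt\omega$. Since $a=f(B\xi)$ almost surely and $\bbP\le L^2\cN_{\bar\xi}$, we deduce from \eqref{eq:Delta} that
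\[
\bbE(|\Delta|-|a|)_+\le\bbE\big(C\sqrt\omega\,N-|a|\big)_++C\Lambda'\le C\Lambda' .
\]
By \eqref{eq:reduced}, $r^2\le C(\Lambda+r\sqrt\Lambda)$, and hence $r^2\le C\Lambda$.
\end{proof}

\begin{remark}\label{rem:smoothing}
The smoothings of \cite[Lemma 3.1]{ABCV} satisfy $|(x)_{+,\delta}-x_+|\le c\,\delta$ for a constant $c$. A $\tau$-minimizer of the smoothed version of \eqref{eq:Phi} is thus a $(\tau+2\kappa c\delta)$-minimizer of \eqref{eq:Phi}. The rate is preserved whenever $\delta=O(\cE(\veps))$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Our examples have $\Zad=[-1,1]$ and $\rho=1$. With $\phi_i=\sqrt{2/\pi}\,\sin(i\,\cdot)$, the state solves
\begin{equation}\label{eq:pde}
-D(\xi)\,u''=\big(z+F_1(\xi)\big)\phi_1+4F_2(\xi)\,\phi_2\quad\text{in }(0,\pi),\qquad u(0)=u(\pi)=0,
\end{equation}
where $D>0$, $F_1$ and $F_2$ are $C^\infty$ functions of $\xi$. The loss is the tracking functional with target zero,
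\begin{equation}\label{eq:tracking}
J(\xi,z)=\tfrac12\|u\|_{L^2(0,\pi)}^2=\frac{(z+F_1(\xi))^2+F_2(\xi)^2}{2D(\xi)^2}.
\end{equation}

\subsection{Preliminary constructions}\label{subsec:construction}

The first coordinate will select one of several cells. In each cell, the loss depends on one mode and lies just below its quantile, and a corruption pushes a slab of scenarios above it.

Let $\lambda_\star=\min\{\beta,1-\beta\}/6$. Fix $\psi\in C_c^\infty((-3,3))$ with $0\le\psi\le1$ and $\psi=1$ on $[-2,2]$. The data of the construction are finitely or countably many quadruples $(k_n,l_n,\lambda_n,w_n)$, $n\ge1$, where $k_n$ is a mode and the other entries are positive numbers with
\[
l_n\le\sigma_1,\qquad\sum_n\lambda_n\le\lambda_\star,\qquad w_n\le c_0(\lambda_n\sigma_1)^3 .
\]
The absolute constant $c_0\le1$ is fixed below. Choose centers $o_n$ such that the intervals $(o_n-3\lambda_n\sigma_1,\,o_n+3\lambda_n\sigma_1)$ are disjoint subsets of $(0,\sigma_1)$. Let $y_n(x)=x_{k_n}$ if $k_n\ne1$, and $y_n(x)=x_1-o_n$ if $k_n=1$. In both cases $y_n(B\xi)=b_{k_n}y_n(\xi)$. Put
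\begin{gather*}
v_n=\big(b_{k_n}\max\{l_n,\sigma_{k_n}\}\big)^{1/2}\le1,\qquad\psi_n(x)=\psi\Big(\frac{x_1-o_n}{\lambda_n\sigma_1}\Big),\\
A=\sum_nw_n\,\psi_n\,y_n\,\psi(y_n),\qquad V=\sum_nw_nv_n\,\psi_n .
\end{gather*}
The derivatives of order $i$ of the $n$-th summands are $O(w_n(\lambda_n\sigma_1)^{-i})$. We fix $c_0$ so that $A$, $V$ and their first two derivatives are bounded by $1/2$. Then
\begin{equation}\label{eq:Jexample}
J(\xi,z):=2+\tfrac12z^2+A(B\xi)+z\,V(B\xi)
\end{equation}
satisfies Assumption \ref{as:loss}. It has the form \eqref{eq:tracking} with $D=1$, $F_1=V\circ B$ and $F_2=(4+2A-V^2)^{1/2}\circ B$. These data are $C^\infty$ whenever $\sum_nw_n\lambda_n^{-i}<\infty$ for all $i$.

The base law $\mu_0$ is the following mixture.
\begin{itemize}
\item Component $n\ge1$ has weight $\lambda_n^2$. In it, $\xi_1$ is uniform on $[o_n-\lambda_n\sigma_1,o_n]$. If $k_n\neq1$, then $\xi_{k_n}$ is independent of $\xi_1$ and uniform on $[-\lambda_n\sigma_{k_n},0]$.
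\item Component $0$ has the remaining weight. In it, $\xi_1$ is uniform on $[-2\sigma_1,-\sigma_1]$.
\end{itemize}
In each component, the vector of the other coordinates is independent of the uniform ones. It has its law under $\cN_0$, conditioned on having norm at most $2$, an event of probability at least $3/4$.

In component $n$, the variable $y_n(\xi)$ is uniform on $[-\lambda_n\sigma_{k_n},0]$. Let $S_n$ be the part of this component where $y_n(\xi)\ge-\lambda_nl_n$, so that $\mu_0(S_n)=\lambda_n^2m_{k_n}(l_n)$. If $l_n\le\sigma_{k_n}$, let $\eta_n$ translate $S_n$ by $2\lambda_nl_ne_{k_n}$ and fix all other points. If $l_n>\sigma_{k_n}$, which forces $k_n\ne1$, let $\eta_n$ translate all of $\Xi$ by this vector. Let $\mu_n$ be the image of $\mu_0$ under $\eta_n$. The map $\eta_n$ is injective on a set of full measure, and
\begin{equation}\label{eq:cost}
\int\|\eta_n-I\|^p\,d\mu_0\le m_{k_n}(l_n)\,l_n^p .
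\end{equation}

\begin{lemma}\label{lem:cells}
The laws $\mu_0,\mu_1,\dots$ satisfy Assumption \ref{as:law}. For the loss \eqref{eq:Jexample}, their optimal controls satisfy
\[
z_0=0,\qquad z_n\le-\frac{\lambda_n^2w_n}{1+\alpha}\sqrt{W_{k_n}(l_n)}\quad(n\ge1).
\]
\end{lemma}
\begin{proof}
All these laws are supported in the ball of radius $4$. The components of $\mu_0$ are mutually singular. Including the weights, their densities with respect to $\cN_0$ are at most $\frac43\sqrt{2\pi}\,e^2<25$ for component $0$, and $\frac43\,2\pi e<25$ for the others. If $l_n\le\sigma_{k_n}$, the translated slab is disjoint from the remaining mass and still satisfies $|\xi_1|\le\sigma_1$ and $|\xi_{k_n}|\le\sigma_{k_n}$, so $\mu_n\le25\,\cN_0$. Otherwise $\mu_n$ is a translate of $\mu_0$.

Under each law, $A=V=0$ with probability at least $\max\{\beta,1-\beta\}$. Hence $2+z^2/2$ is a $\beta$-quantile of the loss, and the objective is
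\[
\varphi_n(z)=2+\tfrac{1+\alpha}2z^2+\kappa\int\big(A(B\xi)+zV(B\xi)\big)_+\,d\mu_n .
\]
Under $\mu_0$ we have $A(B\xi)\le0$ almost surely, so $z_0=0$.

Let $n\ge1$ and drop the indices, writing $m=m_{k_n}(l_n)$ and $W=W_{k_n}(l_n)$. Then $mv=bl/v=\sqrt W$. Put $\zeta=\lambda^2w\sqrt W/(1+\alpha)$, so that $\zeta\le\lambda bl/v<1$. On $\eta_n(S_n)$ we have $A\ge w\lambda bl$ and $V=wv$. There, the integrand is affine in $z\in[-\zeta,1]$ with slope $wv$. Elsewhere it is nondecreasing, because $V\ge0$. On $[-\zeta,1]$, the function $\varphi_n$ is therefore the sum of a nondecreasing function and the strictly increasing function $\frac{1+\alpha}2z^2+\lambda^2mwv\,z$. Hence $z_n\le-\zeta$.
\end{proof}

By the \emph{one-cell problem with data $(k,l)$} we mean this construction with the single quadruple $(k,l,\lambda_\star,w)$, where $w=c_0(\lambda_\star\sigma_1)^3$. For it, $|z_1|\ge c_2\sqrt{W_k(l)}$ with $c_2:=\lambda_\star^2w/(1+\alpha)$.

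\subsection{Arbitrary recovery rules}

A \emph{recovery rule} assigns a control to the loss $J$ and the joint law of $(\tilde\rho,\eta)$ under $\mu$. It may use $\veps$, the sequences $(\sigma_k)$ and $(b_k)$, and all constants. It is not told $\mu$, $\rho$ or $\bar\xi$.

\begin{theorem}\label{thm:minimax}
Let $\veps_0=\sigma_1^{(p+1)/p}$. There is $c>0$, depending only on $p,\alpha,\beta$ and $\sigma_1$, with the following properties.
\begin{enumerate}
\item For each $\veps\in(0,\veps_0]$, there are two admissible problems with a common loss of the form \eqref{eq:tracking}, and $\veps$-corruptions of them, such that every recovery rule has error at least $c\sqrt{\cE(\veps)}$ on one of the two.
\item The loss and the first of the two true laws can be chosen independently of $\veps$, if the bound is replaced by $c\,e^{-2\sqrt{\log(1/\veps)}}\sqrt{\cE(\veps)}$.
\end{enumerate}
\end{theorem}
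\begin{proof}
The law $\mu_0$ with the corruption $(1,\eta_n)$ and the law $\mu_n$ with the trivial corruption $(1,I)$ produce the same data. Every rule thus has error at least $|z_n|/2$ on one of them.

For (1), choose $k$ with $W_k(\bar\ell_k)\ge\cE(\veps)/2$ and take the one-cell problem with data $(k,\bar\ell_k)$. This is allowed because $\bar\ell_k\le\veps^{p/(p+1)}\le\sigma_1$. By \eqref{eq:cost} and \eqref{eq:barl}, the pair $(1,\eta_1)$ is an $\veps$-corruption, and Lemma \ref{lem:cells} gives the bound.

For (2), let $\veps_n=2^{-n}\veps_0$ and choose $(k_n,l_n)$ for $\veps_n$ as in (1). Take $\lambda_n=\lambda_\star/(2n^2)$ and $w_n=c'e^{-\sqrt n}$, with $c'$ so small that $w_n\le c_0(\lambda_n\sigma_1)^3$ for all $n$. The resulting data are $C^\infty$. If $\veps_n\le\veps\le2\veps_n$, then $(1,\eta_n)$ is an $\veps$-corruption and $\cE(\veps)\le4\cE(\veps_n)$. Lemma \ref{lem:cells} gives $|z_n|\ge c\,n^{-4}e^{-\sqrt n}\sqrt{\cE(\veps)}$. The claim follows because $n\le1+\log_2(1/\veps)$.
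\end{proof}

\begin{remark}\label{rem:minimax}
The relaxation has no unfair advantage over recovery rules. First, $\eta_n$ is invertible almost everywhere, so the two Rockafellians in the proof have the same $\tau$-minimizing controls, and Theorem \ref{thm:minimax} applies to them as well.

Second, the proof of Theorem \ref{thm:upper} is unchanged if $\xi$ is a random variable with law $\mu$ on a larger probability space, on which $t$ and $\bt$ are defined. Two admissible problems with the same loss and the same law of the data can be coupled so that they share $(\tilde\rho,\eta)$, and hence $\Phi$. For small $\veps$, their optimal controls are therefore within $C\sqrt{\cE(\veps)}$ of each other. A rule that returns the optimal control of any admissible problem compatible with the data has at most this error. Thus the minimax error is of exact order $\sqrt{\cE(\veps)}$.
\end{remark}

\subsection{Sharpness in the penalty parameter}

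Both terms in Theorem \ref{thm:upper} are needed for each value of $\theta$.

\begin{theorem}\label{thm:theta}
There are $c>0$ and $\theta_0\ge1$, depending only on $p,\alpha,\beta,\sigma_1$ and $M$, with the following property. If $\theta\ge\theta_0$ and $0<\theta\veps^p\le1$, then there are an admissible problem of the form \eqref{eq:tracking} and an $\veps$-corruption such that, for all sufficiently small $\tau>0$, every $\tau$-minimizer of \eqref{eq:Phi} satisfies
\[
|\hat z-z^\star|^2\ge c\,\big(\theta\veps^p+\omega(\theta)\big).
\]
\end{theorem}
\begin{proof}
It suffices to give one example for each term. We use that $\gamma+\kappa(x-\gamma)_+\ge x$, so that $\Phi$ is at least the expected loss plus the penalty.

\smallskip
\emph{The term $\omega(\theta)$.} Choose $k$ with $W_k(\ell_k)\ge\omega(\theta)/2$, and define $c_3\in(0,1)$ by $16c_3^{p-1}=c_2^2$. For large $\theta_0$ we have $l:=c_3\ell_k\le\sigma_1$. Take the one-cell problem with data $(k,l)$, the true law $\mu_1$, and no corruption. With $W=W_k(l)\le1$, we have $|z^\star|\ge c_2\sqrt W$. Moving $\mu_1$ back to $\mu_0$ and using \eqref{eq:cost}, we get
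\[
\Phi(0,2;0,\eta_1^{-1}-I)\le2+\theta\,m_k(l)\,l^p=2+c_3^{p-1}W .
\]
Let $\tau\le c_3^{p-1}W$. A $\tau$-minimizer has $\theta\cH(\hat t,\hat\bt)\le4$. For large $\theta_0$, the event $\{\xi_1\le-\sigma_1,\ \|\hat\bt\|\le\sigma_1\}$ therefore has $(1+\hat t)\mu_1$-probability at least
\[
1-\frac\beta6-\frac4{\theta\sigma_1^p}-\Big(\frac4\theta\Big)^{1/p}\ge1-\beta .
\]
On this event the loss equals $2+\hat z^2/2$, so its CVaR is at least that large. It follows that $\hat z^2\le4c_3^{p-1}W=c_2^2W/4$. Hence $|\hat z-z^\star|^2\ge c_2^2W/4$, and $W\ge c_3^2\,\omega(\theta)/2$ by \eqref{eq:scaling}.

\smallskip
\emph{The term $\theta\veps^p$.} Let $\mu$ be any of the laws $\mu_0$ above, which have no atoms. Put
\[
\upsilon=\frac{\veps}{4M+6},\qquad\zeta=\Big(\frac{6^{-p}\theta\upsilon^p}{1+\alpha}\Big)^{1/2}\le1,
\]
and choose a set $S$ with $\mu(S)=\upsilon^p$. Let $\eta=(M+3)e_1$ on $S$ and $\eta=I$ elsewhere, and let $\tilde\rho=1-\upsilon^2+\upsilon^{2-p}\mathbf 1_S$. Then $\|\eta-I\|_p\le\veps/2$ and $\|\tilde\rho-1\|_q\le2\upsilon\le\veps/2$, so this is an $\veps$-corruption.

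In \eqref{eq:pde}, take $F_2=0$. Let $(D,F_1)$ be smooth functions of $\xi_1$ that equal $(1,0)$ for $\xi_1\le M+1$ and $(D_0,-\zeta)$ for $\xi_1\ge M+2$. The problem is admissible for every $D_0>0$, with $z^\star=0$, and $\Phi(\zeta,\zeta^2/2;0,0)=(1+\alpha)\zeta^2/2$.

Consider any point $(z,\gamma;t,\bt)$ with $z\le\zeta/2$. One of the following holds on at least a third of $S$.
\begin{itemize}
\item $\|\bt\|>1$. Then the penalty is at least $\theta\upsilon^p/3$.
\item $|t|>\upsilon^{2-p}/2$. Then the penalty is at least $\theta(\upsilon^{2-p}/2)^p(\upsilon^p/3)^{p-1}\ge6^{-p}\theta\upsilon^p$.
\item Neither inequality holds. Then the expected loss is at least $\upsilon^2\zeta^2/(48D_0^2)$.
\end{itemize}
For small $D_0$, each case gives $\Phi\ge(1+\alpha)\zeta^2$. Hence $\hat z>\zeta/2$ whenever $\tau<(1+\alpha)\zeta^2/2$.
\end{proof}

\begin{remark}
By \eqref{eq:scaling} and Lemma \ref{lem:theta},
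\[
\theta\veps^p+\omega(\theta)\ge\cE(\veps)\,\max\big\{\theta/\theta_\veps,\ (\theta_\veps/\theta)^{1/(p-1)}\big\}.
\]
Among the choices with $\theta\to\infty$ and $\theta\veps^p\to0$ allowed by \cite[Theorem 4.3]{ABCV}, exactly those with $\theta\asymp\theta_\veps$ are therefore rate optimal. The second example also shows what the relaxation achieves. Taking $\zeta=1$, $(t,\bt)=(0,0)$ and $D_0$ small there, we see that the unrelaxed corrupted problem has worst-case error at least $1/2$ for every $\veps\in(0,1]$.
\end{remark}

\section{Particular cases}\label{sec:cases}

\subsection{Finite-dimensional noise}

As $\veps\downarrow0$,
\begin{equation}\label{eq:limit}
\veps^{-\frac{2p}{p+1}}\,\cE(\veps)\ \uparrow\ \sup_k\ b_k\,\sigma_k^{-\frac{p-1}{p+1}} .
\end{equation}
In finite dimensions the limit is finite. The optimal rate is then $\veps^{p/(p+1)}$, and it is attained with $\theta\asymp\veps^{-p(p-1)/(p+1)}$. Here Assumption \ref{as:law} holds, with suitable $L$ and $M$, for every bounded Lebesgue density with bounded support. The dimension enters through the constant: for $p=2$, $b_k=1$ and $d$ modes with the Brownian decay $\sigma_k\asymp1/k$, the minimax error is of order
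\[
\min\big\{\veps^{1/2},\ d^{1/6}\veps^{2/3}\big\},\qquad\text{uniformly in }d.
\]

\begin{remark}
The exponent $p/(p+1)$ is not an artifact of the atom in the distribution of \eqref{eq:Jexample}. Let $J=\frac12(z+\xi)^2$ with $\xi$ uniform on $[-1,1]$, so that $z^\star=0$. For small $l$, translate the interval $[\beta-l,\beta]$ by $2l$. This has size $\veps=2l(l/2)^{1/p}$, and the new law has density at most $1$. For $|z|\le l/2$, its upper tail of probability $1-\beta$ is $\{|z+\xi|>\beta+l/2\}$. The new objective thus has derivative
\[
\big(1+\alpha+\kappa(\beta+l/2)\big)z+\tfrac12\kappa l\,(\beta+3l/2).
\]
This vanishes at a point of $[-l/2,0)$ whose modulus is of order $l\asymp\veps^{p/(p+1)}$.
\end{remark}

\subsection{Infinite-dimensional noise}

By \eqref{eq:limit}, the finite-dimensional rate persists if and only if the supremum there is finite. At the other extreme, if $\inf_kb_k>0$, then $\cE(\veps)\asymp\veps$ because $\sigma_k\to0$, and the minimax error is of order $\veps^{1/2}$ for every spectrum. If $b_k\asymp k^{-\varkappa}$ and $\sigma_k\asymp k^{-\nu}$, with $\varkappa\ge0$ and $\nu>1/2$, the supremum in \eqref{eq:E} is attained, up to constants, at $k=1$ or at $k\asymp\veps^{-1/\nu}$. The minimax error is then of order
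\[
\veps^{\,\min\left\{\frac p{p+1},\ \frac12+\frac{\varkappa}{2\nu}\right\}} .
\]

Decay of $b_k$ expresses the smoothing effect of the PDE. For example, let $\xi\in\Xi=L^2(0,\pi)$ with $e_k=\phi_k$, and consider the Dirichlet problem $-u''+(c+\xi)u=z$, with a tracking loss and controls in a bounded closed convex subset of $L^2(0,\pi)$. Since
\[
|\langle\xi,u^2\rangle|\le2\|\xi\|_{H^{-1}}\|u\|_{L^2}^{1/2}\|u'\|_{L^2}^{3/2},
\]
the problem is uniformly coercive on $\{\|\xi\|_{H^{-1}}\le M+2\}$ when $c$ is large. On that set the state depends smoothly on $\xi\in H^{-1}$, with bounded derivatives. Multiplication by a cutoff produces a function $j$ as in Assumption \ref{as:loss}, with $b_k=1/k$; any nonnegative Borel extension of $J$ may be used where the equation is not uniquely solvable. For $p=2$, Theorem \ref{thm:upper} gives the rate $\veps^{2/3}$ whenever $\inf_kk^3\sigma_k>0$.

\subsection{Other coherent risk measures}

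The slow rate cannot be avoided by replacing CVaR with another risk-averse criterion of the same kind.

\begin{prop}\label{prop:coherent}
Replace $\CVaR_\beta$ in \eqref{eq:problem} by a law-invariant coherent risk measure $\cR$ on the bounded random variables of an atomless standard probability space.
\begin{enumerate}
\item If $\cR$ is the expectation, some recovery rule has error at most $2L^2\veps/\alpha$ for all admissible problems and all $\veps$-corruptions.
\item Otherwise, there is $c=c(\cR,\alpha,\sigma_1)\in(0,1)$ such that every recovery rule has worst-case error at least $c\sqrt{b_k\veps}$ whenever $\veps\le\sigma_1$ and $\sigma_k\le c\veps$.
\end{enumerate}
In particular, if $\dim\Xi=\infty$ and $\inf_kb_k>0$, only the expectation admits a rate better than $\veps^{1/2}$.
\end{prop}
\begin{proof}
For (1), let $\Pi$ be the projection onto the ball of radius $M$, and minimize $f_0(z)+\int J(\Pi\eta,z)\tilde\rho\,d\mu$. The difference between this objective and the true one is Lipschitz in $z$, with constant $L\|\tilde\rho-\rho\|_1+L^2\|\eta-I\|_1\le2L^2\veps$. Both objectives are $\alpha$-strongly convex, which gives the claim.

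For (2), we use Kusuoka's theorem \cite{Kusuoka,JST}: $\cR$ is a supremum of probability mixtures of the functionals $\CVaR_u$, $u\in[0,1]$, where $\CVaR_0$ is the expectation and $\CVaR_1$ the essential supremum. Since $\cR$ is not the expectation, one of the mixtures charges $(0,1]$. For an event $E$ of probability $\lambda^2$, with $\lambda=1/12$, it follows that
\[
1\ge r_1:=\cR(\mathbf 1_E)>\lambda^2\ge r_0:=-\cR(-\mathbf 1_E)\ge0 .
\]
Take the one-cell problem with data $(k,\veps)$, constructed for $\beta=1/2$, and let $E$ be its component $1$. Then $v=\sqrt{b_k\veps}$, and $(1,\eta_1)$ is an $\veps$-corruption. Under $\mu_i$, $i\in\{0,1\}$, the variable $A+zV$ differs by at most $b_k\sigma_k$ from $wy\mathbf 1_E$, where $y=2i\lambda b_k\veps+vz$. The objective is therefore within $b_k\sigma_k$ of
\[
2+\tfrac{1+\alpha}2z^2+w\max\{r_0y,\,r_1y\}.
\]
As $w\le\lambda$, this function is minimized at $-wvr_i/(1+\alpha)$. By strong convexity, the true minimizer is within $2\sqrt{b_k\sigma_k}$ of that point. For small $c$, the two optimal controls are thus at least $2c\sqrt{b_k\veps}$ apart, and we conclude as in Theorem \ref{thm:minimax}.
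\end{proof}

\section{Conclusions}\label{sec:concl}

Under Assumptions \ref{as:law} and \ref{as:loss}, the consistency of risk-averse Rockafellian relaxation can be strengthened to the rate $\sqrt{\cE(\veps)}$. Neither another penalty parameter nor another method improves on it in the worst case. The finite-dimensional noise assumption can be dropped at no cost in the rate precisely when the sensitivities decay at least as fast as $\sigma_k^{(p-1)/(p+1)}$.

Some questions remain. The true law has bounded support here, so lognormal coefficients are covered only after truncation. The single loss in Theorem \ref{thm:minimax}(2) is smooth but not analytic, and we do not know whether a fixed analytic loss can exhibit the slow infinite-dimensional rate. Finally, the estimates concern global near-minimizers, and the choice of $\theta_\veps$ requires the order of magnitude of $\veps$.

\end{document}
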